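\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convex-Submodular Minimax Optimization:\\ A Short Proof of the $1-1/e$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex-submodular minimax problem, one player picks a point of a convex set and the other replies with a subset of a ground set. The loss is convex in the point and monotone submodular in the subset. The main result of Adibi, Mokhtari and Hassani is that, under a cardinality constraint, the best approximation factor available to the first player is $1-1/e$. Their Gradient Greedy and Extra-Gradient Greedy methods attain it, and any larger factor is NP-hard. We give a short proof of both halves. The hardness proof rests on one observation about the smallest coordinate of an approximate solution. It yields both a reduction from SAT and an unconditional query lower bound. The two methods are analyzed together by a single inequality, which needs neither bounded gradients nor a bounded domain.
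\end{abstract}

\section{Introduction}

Many robust learning tasks ask for a continuous decision that performs well against the worst choice of a discrete set. \citet{amh} formalized such tasks as
\begin{equation}\label{eq:problem}
\OPT=\min_{\x\in\X}\max_{S\in\I} f(\x,S).
\end{equation}
Here $\X\subseteq\R^d$ is closed and convex, and $\I$ is the family of independent sets of a matroid on a finite set $V$. The function $f:\R^d\times 2^V\to\R_+$ is convex in $\x$ and monotone submodular in $S$. The central case is the cardinality constraint $\I=\{S:|S|\le k\}$.

Their main result places the approximation threshold of this case at $1-1/e$. It consists of a hardness theorem (their Theorem~2) and of matching guarantees for Gradient Greedy (GG, their Theorem~3) and Extra-Gradient Greedy (EGG, their Theorem~4). As they point out, the hardness theorem is not an immediate consequence of the hardness of submodular maximization. A solver returns only a point $\x$, and it need not reveal a good set or the optimal value.

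In this paper, we reprove these three theorems by simpler arguments; see Table~\ref{tab:compare}. We do not revisit their results on saddle points, replacement greedy, continuous extensions or the max-min problem.

\begin{table}[t]
\caption{Ingredients of the proofs.}\label{tab:compare}
\vspace{2mm}
\centering
\begin{tabular}{|l|p{6.2cm}|p{5.6cm}|}
\hline
Result & \citet{amh} & This paper\\
\hline
Hardness & Random hidden index, randomized decoding, mutual information & Smallest coordinate, then a self-reduction or a planted set\\
\hline
GG & Descent estimate; uses bounded gradients and a bounded domain & One expansion of $\|\x_{t+1}-\x^*\|^2$; uses neither bound\\
\hline
EGG & Separate extra-gradient analysis; uses a bounded domain and a Lipschitz constant in $S$ & The same proof as for GG\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

\noindent\textbf{Hardness from the smallest coordinate.}
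Following \citet{amh}, we let $\x$ distribute weight among $m$ submodular functions. If exactly one of them has a small maximum, a good solution must give it more than the average weight. The smallest coordinate therefore \emph{rules out} one candidate, and we show that this is all the information needed. Ruling out one candidate in $m$ lets us prune the search tree of a Boolean formula to constant width, which gives $\mathrm P=\mathrm{NP}$. It also defeats every algorithm that makes few queries, since we can choose the instance after seeing which candidate the algorithm rules out (Theorem~\ref{thm:hard}).

\vspace{3mm}
\noindent\textbf{One analysis for both algorithms.}
We treat the preliminary step of EGG as a small perturbation of GG, so no extra-gradient identities are needed. Since $f$ is non-negative and smooth, every error term is a small multiple of the current objective value, and the main term absorbs it (Theorem~\ref{thm:alg}). In particular, GG already converges without bounded gradients.

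\vspace{3mm}
We use two outside results, both about ordinary submodular maximization: the greedy guarantee and the hardness of maximum coverage. The original proofs also take the greedy guarantee and the hardness of maximization as given. Our query lower bound uses no outside result.

\subsection{Related Work}

The closest work is \citet{amh}, and the weighted sum over a simplex with one low summand is their construction. \citet{zhang} later obtained the factor $1-1/e$ for general matroids, assuming bounded gradients, and \citet{mualem} studied the fully discrete problem. We are not aware of another proof of the hardness theorem.

The tools we combine are classical. Pruning the search tree of a formula with partial information about satisfiability goes back to \citet{selman}. The form we use, in which one pattern of answers is excluded, comes from \citet{bks}, \citet{ogihara} and \citet{aa}. The planted function in our query bound is a variant of those of \citet{nw} and \citet{vondrak}.

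On the algorithmic side, gradient descent against changing losses was analyzed by \citet{zinkevich}. Playing a no-regret method against an approximate best response is standard in robust optimization \citep{bental,chen}. Bounding gradients by function values is the self-bounding technique, as in \citet{srebro}. For GG our proof is a direct combination of these ideas. What we add is that the same computation covers EGG.

\section{Convex-Submodular Minimax Optimization}

Write $\bar\phi(\x)=\max_{S\in\I}f(\x,S)$ for the worst-case loss of $\x$. This is a convex function. As the notation in \eqref{eq:problem} presumes, it attains its minimum over $\X$ at some point $\x^*$.

\begin{defi}[\citealp{amh}]
A point $\x$ is an $(\alpha,\epsilon)$-approximate minimax solution if
\[
\alpha\,\bar\phi(\x)\le\OPT+\epsilon .
\]
\end{defi}

An \emph{$(\alpha,\epsilon)$-solver} is an algorithm that always returns such a point of $\X$. By fixing its coins, we may take it to be deterministic.

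\begin{theorem}\label{thm:hard}
Fix $\alpha\in(1-1/e,1]$ and $\epsilon\ge0$.
\begin{enumerate}
\item[(i)] If there is a polynomial-time $(\alpha,\epsilon)$-solver, even one that is given an explicit description of $f$, then $\mathrm P=\mathrm{NP}$.
\item[(ii)] Suppose that an $(\alpha,\epsilon)$-solver accesses $f$ only by evaluating $f$ and $\nabla_\x f$, and has unlimited computing power. Then, for every large $k$, it makes at least $2^k$ evaluations on some instance with $|V|=k^2$.
\end{enumerate}
Both statements hold even if $\I$ is a cardinality constraint, $\X$ is a simplex depending only on $\alpha$ and $\epsilon$, and $f$ is smooth in $\x$ with bounded gradient.
\end{theorem}

Theorem~2 of \citet{amh} concerns an algorithm that interacts with a polynomial-time oracle for polynomially many rounds. The two together form a solver. If cost means running time, their theorem follows from~(i). If cost means the number of function evaluations, as it does in their proof, it follows from~(ii). Each reading needs only one of the two parts. The proof is in Appendix~\ref{app:hard}.

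\section{Algorithms}

We now recall the two methods that match this bound. Below, $\pi_\X$ is the Euclidean projection onto $\X$, and all gradients are taken in $\x$.

\vspace{2mm}
\noindent\textbf{Greedy subroutine.}
The routine $\textsc{Greedy}(\x)$ starts from the empty set. While some element can be added within $\I$, it adds one with the largest marginal gain in $f(\x,\cdot)$. Since $f(\x,\cdot)$ is non-negative, monotone and submodular,
\begin{equation}\label{eq:greedy}
f(\x,\textsc{Greedy}(\x))\ge\rho\,\bar\phi(\x),
\end{equation}
with $\rho=1-1/e$ for a cardinality constraint \citep{nwf} and $\rho=1/2$ for any matroid \citep{fnw}.

\vspace{2mm}
\noindent\textbf{Greedy-based methods.}
Algorithm~\ref{alg} states GG and EGG in a common form, with a constant step size $\gamma$. The iterates and outputs are those of \citet{amh}.

\begin{algorithm}[h]
\caption{Option I: Gradient Greedy (GG). Option II: Extra-Gradient Greedy (EGG).}\label{alg}
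\begin{algorithmic}
\State $\x_1=0$, \ $S_1=\emptyset$
\For{$t=1,\dots,T$}
\State \textbf{Option I:} \ $\hat\x_t=\x_t$, \ $\hat S_t=S_t$
\State \textbf{Option II:} $\hat\x_t=\pi_\X(\x_t-\gamma\nabla f(\x_t,S_t))$, \ $\hat S_t=\textsc{Greedy}(\hat\x_t)$
\State $\x_{t+1}=\pi_\X(\x_t-\gamma\nabla f(\hat\x_t,\hat S_t))$, \ $S_{t+1}=\textsc{Greedy}(\x_{t+1})$
\EndFor
\State \Return $\x_{sol}=\frac1T\sum_{t=1}^T\hat\x_t$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:smooth}
There is $L>0$ such that $\nabla f(\cdot,S)$ is $L$-Lipschitz on $\R^d$ for every $S\in\I$.
\end{assumption}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{as:smooth}, there is a constant $B$, depending only on the instance, with the following property. If $\epsilon>0$ and
\begin{equation}\label{eq:params}
0<\gamma\le\frac{\epsilon}{20L(\OPT+\epsilon)},\qquad T\ge\frac{2B}{\gamma\epsilon},
\end{equation}
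then the output of either option of Algorithm~\ref{alg} is a $(\rho,\epsilon)$-approximate minimax solution. In particular, $\mathcal O(1/\epsilon^2)$ iterations with step size $\Theta(\epsilon)$ suffice.
\end{theorem}

This contains Theorems~3 and~4 of \citet{amh}, together with their matroid versions.\footnote{The output of GG includes $\x_1$ in its average, so $\x_1$ should lie in $\X$ for the output to be feasible. Our proof works for any starting point, inside $\X$ or not.} The proof is in Appendix~\ref{app:alg}.

\section{Conclusion}

Both sides of the threshold follow quickly from the corresponding facts about submodular maximization. For hardness, it is enough that an approximate solution rules out one index. For the algorithms, it is enough that the objective value controls the gradients. The second point also shows that the extra-gradient step is not needed to handle unbounded gradients in this problem.

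\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:hard}: Hardness}\label{app:hard}

Fix $\beta\in(1-1/e,\alpha)$ and an integer $m\ge2$ with
\begin{equation}\label{eq:m}
\alpha(m^2-m)>\beta m^2+m+\epsilon .
\end{equation}
Given monotone submodular functions $g_1,\dots,g_m:2^V\to[0,1]$ and a budget $k$, consider the instance
\begin{equation}\label{eq:instance}
f(\x,S)=\sum_{i=1}^m\sigma(x_i)\,g_i(S),\qquad
\X=\Big\{\x\in\R^m_+:\sum_i x_i=m^2\Big\},\qquad |S|\le k .
\end{equation}
Here $\sigma(s)=|s|$ for $|s|\ge1$, and $\sigma(s)=(1+s^2)/2$ otherwise. The reader may think of $\sigma(s)$ as $s$. The rounding only makes $f$ non-negative on all of $\R^m$ while keeping it convex and $1$-smooth, with $\|\nabla f\|\le\sqrt m$.

Call an index $j$ \emph{low} if $g_j\le\beta$ on all feasible sets, and some feasible set $S$ has $g_i(S)=1$ for all $i\ne j$.

\begin{lemma}\label{lem:low}
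If $\x\in\X$ is an $(\alpha,\epsilon)$-approximate minimax solution of \eqref{eq:instance} and $x_j$ is a smallest coordinate of $\x$, then $j$ is not low.
\end{lemma}

\begin{proof}
We have $x_j\le m$. If $j$ were low, then $\bar\phi(\x)\ge\sum_{i\ne j}x_i\ge m^2-m$, while putting all the weight on coordinate $j$ would give $\OPT\le\beta m^2+m$. By \eqref{eq:m}, this means $\alpha\bar\phi(\x)>\OPT+\epsilon$.
\end{proof}

\subsubsection{Proof of Part (i)}

We use the hardness of maximum coverage in the following form.

\begin{fact}[\citealp{feige}]\label{fact}
For fixed $\beta>1-1/e$ and $m$, Boolean formulas $\chi_1,\dots,\chi_m$ can be mapped in polynomial time to an integer $k$ and families $V_1,\dots,V_m$ of subsets of finite universes $U_1,\dots,U_m$, as follows. If $\chi_i$ is satisfiable, some $k$ members of $V_i$ cover $U_i$. Otherwise, any $k$ members cover at most a $\beta$ fraction of $U_i$.
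\end{fact}

For one formula this is the reduction that proves Feige's Theorem~5.3. It passes through a gap instance of 3SAT-5 (three literals per clause, five occurrences per variable), and its budget depends only on $\beta$ and the number of variables of that instance. To get a common $k$ from instances with $N_1,\dots,N_m$ variables, replace the $i$th by $\prod_{l\ne i}N_l$ disjoint copies. This preserves the fraction of clauses that can be satisfied. Remark~\ref{rem:budget} shows that this detail of the reduction can also be avoided.

\vspace{2mm}
\noindent\textbf{Step 1: Ruling out a formula.}
Given formulas $\psi_1,\dots,\psi_m$, we find in polynomial time an index $j$ such that $\psi_j$ is \emph{not the only satisfiable one} among them.

Apply Fact~\ref{fact} to the formulas $\chi_i=\bigvee_{l\ne i}\psi_l$. Let $V=V_1\times\dots\times V_m$, which has polynomial size because $m$ is constant. For $S\subseteq V$, let $g_i(S)$ be the fraction of $U_i$ covered by the $i$th entries of the tuples in $S$. This is a coverage function, so it is monotone and submodular. Run the solver on \eqref{eq:instance}, and let $j$ index a smallest coordinate of its output.

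Suppose that $\psi_j$ were the only satisfiable formula. Then $\chi_j$ is unsatisfiable, so $g_j\le\beta$ on feasible sets. Every other $\chi_i$ is satisfiable, and writing the corresponding covers side by side gives $k$ tuples that cover all $U_i$ with $i\ne j$. Thus $j$ is low, contrary to Lemma~\ref{lem:low}.

\vspace{2mm}
\noindent\textbf{Step 2: Deciding SAT.}
Given a formula $\psi$, start with the list $(\psi)$ and process the variables in turn. For each variable, replace every formula in the list by its two restrictions. Then, while the list has at least $m$ entries, apply Step~1 to $m$ of them and delete the one it names.

A deletion never removes the last satisfiable entry. Hence the list contains a satisfiable formula if and only if $\psi$ is satisfiable. The list always has fewer than $2m$ entries, none longer than $\psi$. At the end they have no variables and can be evaluated. This decides SAT in polynomial time. \qed

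\begin{remark}\label{rem:budget}
One can instead use the one-formula gap reduction as a black box. If $\psi$ has large length $n$, delete from groups of $n$ formulas rather than $m$. The $n$ disjunctions $\chi_i$ receive budgets $k_i\le n^{\mathcal O(1)}$, so some $m$ of these lie in an interval $[k,(1+1/m)k]$ with $k$ an integer. Use these $m$ families with budget $k$. The bound $\beta$ is unaffected, and in a satisfiable case the best $k$ sets cover at least a fraction $k/k_i\ge1-1/m$. The proof then goes through with $(m-1)^2$ in place of $m^2-m$ in \eqref{eq:m}.
\end{remark}

\subsubsection{Proof of Part (ii)}

Let $|V|=k^2$, and define $\delta\in(0,1)$ by $(1-\delta)\beta=1-1/e$. Let $h(s)=e^{-s}$ on $[0,\delta]$, and continue it along its tangent, $h(s)=e^{-\delta}(1+\delta-s)$, on $[\delta,1]$. For $A\subseteq V$ with $|A|\le k$, put
\[
g_A(S)=\min\Big\{1,\ \frac{1-h(|S\cap A|/k)\,e^{-|S\setminus A|/k}}{1-\delta}\Big\}.
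\]
Since $h$ is positive, decreasing and convex, the marginal gains of the numerator are non-negative and do not increase as $S$ grows. Truncation preserves this, so $g_A$ is monotone and submodular. Also $g_\emptyset\le\beta$ on feasible sets, and $g_A(A)=1$ when $|A|=k$, because $h(1)\le\delta$.

We have $g_\emptyset\le g_A\le1$, since $h(s)\le e^{-s}$. Thus $g_A(S)\ne g_\emptyset(S)$ requires both $|S|<k\ln(1/\delta)$ and $|S\cap A|>\delta k$. For a fixed $S$ and a uniformly random $k$-set $A$, a union bound shows that, for large $k$, this has probability at most
\[
2^k\Big(\frac{\ln(1/\delta)}{k}\Big)^{\delta k}\le2^{-k}.
\]

Run the solver on \eqref{eq:instance} with all $g_i=g_\emptyset$, and let $j$ index a smallest coordinate of its output. If it makes fewer than $2^k$ evaluations, some $k$-set $A$ has $g_A=g_\emptyset$ on every set queried. Replace $g_i$ by $g_A$ for all $i\ne j$. The solver sees the same values and gradients, so it returns the same point. But now $j$ is low, contrary to Lemma~\ref{lem:low}. \qed

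\subsection{Proof of Theorem~\ref{thm:alg}: GG and EGG Convergence}\label{app:alg}

A gradient step of size $1/L$ lowers $f(\cdot,S)$ by at least $\|\nabla f(\x,S)\|^2/(2L)$, and $f\ge0$. Hence
\begin{equation}\label{eq:self}
\|\nabla f(\x,S)\|^2\le2L\,\bar\phi(\x)\qquad\text{for all }\x\in\R^d,\ S\in\I .
\end{equation}

Fix $t\ge2$, so that $\x_t\in\X$ and $\hat S_t=\textsc{Greedy}(\hat\x_t)$ in both options. Write
\[
\bu=\nabla f(\x_t,S_t),\qquad \bv=\nabla f(\hat\x_t,\hat S_t),\qquad G=\sqrt{2L\bar\phi(\hat\x_t)} .
\]
In both options $\|\hat\x_t-\x_t\|\le\gamma\|\bu\|$. By \eqref{eq:self} at $\hat\x_t$ and smoothness, $\|\bv\|\le G$ and $\|\bu\|\le G+L\gamma\|\bu\|$. As $L\gamma\le1/2$, we get $\|\hat\x_t-\x_t\|\le2\gamma G$. Convexity and \eqref{eq:greedy} give
\[
\langle\bv,\hat\x_t-\x^*\rangle\ge f(\hat\x_t,\hat S_t)-f(\x^*,\hat S_t)\ge\rho\,\bar\phi(\hat\x_t)-\OPT .
\]
Since projection does not increase the distance to $\x^*$,
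\begin{align*}
\|\x_{t+1}-\x^*\|^2-\|\x_t-\x^*\|^2
&\le-2\gamma\langle\bv,\hat\x_t-\x^*\rangle+2\gamma\langle\bv,\hat\x_t-\x_t\rangle+\gamma^2\|\bv\|^2\\
&\le-2\gamma\big(\rho\,\bar\phi(\hat\x_t)-\OPT\big)+5\gamma^2G^2\\
&=-2\gamma\big((\rho-5L\gamma)\,\bar\phi(\hat\x_t)-\OPT\big).
\end{align*}
Sum over $t=2,\dots,T$, add the term $t=1$ separately, and use the convexity of $\bar\phi$ and $0<\rho-5L\gamma\le1$. This gives
\begin{equation}\label{eq:final}
(\rho-5L\gamma)\,\bar\phi(\x_{sol})\le\OPT+\frac{B}{\gamma T}
\qquad\text{for any } B\ge\tfrac12\|\x_2-\x^*\|^2+\gamma\,\bar\phi(\hat\x_1).
\end{equation}
One constant $B$ serves for all $\gamma\le1/L$, because $\hat\x_1$ and $\x_2$ then stay in a bounded set.

By \eqref{eq:params}, the right side of \eqref{eq:final} is at most $\OPT+\epsilon/2$. By \eqref{eq:params} and $\rho\ge1/2$,
\[
\rho-5L\gamma\ge\rho\,\frac{\OPT+\epsilon/2}{\OPT+\epsilon}.
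\]
Therefore $\rho\,\bar\phi(\x_{sol})\le\OPT+\epsilon$. \qed

\begin{remark}
The constant $B$ hides no dependence on $|V|$. Put $r(\x)=\|\x-\x^*\|+\sqrt{2\,\OPT/L}$. Smoothness and \eqref{eq:self} at $\x^*$ give $\|\nabla f(\x,S)\|\le Lr(\x)$ and $\bar\phi(\x)\le Lr(\x)^2/2$. Hence $r(\hat\x_1)\le2r(\x_1)$ and $r(\x_2)\le3r(\x_1)$, and we may take $B=7r(\x_1)^2$.
\end{remark}

\end{document}
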